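\documentclass[10pt,final,conference,letterpaper]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\Hent}{\boldsymbol{H}_N^{\mathrm{ent}}}
\newcommand{\Hin}{\boldsymbol{H}_N^{\mathrm{inner}}}
\newcommand{\hd}{\mathsf{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{The Entropy Region of Four Random Variables Has No Cardinality Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2008, Xu, Wang and Sun found a sequence of 4-variable information inequalities with exponentially growing coefficients.
We turn a later refinement of that sequence into linear inequalities that depend on the alphabet size.
If one of four random variables takes at most $2^{2^s}$ values, then the Ingleton expression plus $O(s\log s)$ times a sum of four conditional mutual informations is nonnegative.
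By recent constructions of Takahashi and Csirmaz, none of these inequalities holds on all alphabets, and the coefficient must be at least of order $\sqrt s$.
We also show that the inequalities survive time sharing, conditioning, projection and any number of random binning steps.
Hence there is no $k$ for which these operations, applied to linear codes and to distributions with $k$ atoms, generate the closure of the entropy region of $n\geq4$ variables.
Approximating it within $\varepsilon$ in this way requires $k\geq\exp\exp((\log(1/\varepsilon))^{1/2-o(1)})$.
\end{abstract}

\section{Introduction}
\label{sec_intr}

Fix $N=\{1,\dots,n\}$.
A random vector $\xi=(\xi_i)_{i\in N}$ with finitely many values has an entropy function $I\mapsto H(\xi_I)$, defined on the subsets of $N$.
These functions form the entropy region $\Hent$.
Its closure $cl(\Hent)$ is a convex subcone of the cone $\boldsymbol{H}_N$ of polymatroids, that is, of normalized, nondecreasing and submodular set functions.
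The two cones agree for $n\leq3$ and differ for $n\geq4$ \cite{ZY97,ZY98}.

Xu, Wang and Sun \cite{XWS08} obtained outer bounds of $cl(\Hent)$ by adding auxiliary random variables and projecting, with the aim of calculating and approximating the region.
To know how good such an approximation is, one needs inner bounds as well.
These usually come from linear codes and from searches over distributions on a fixed alphabet \cite{DFZ11}, possibly followed by random binning \cite{MC16}.
Likewise, proposed inequalities are usually refuted by curves of distributions on a fixed alphabet \cite{Mat07,KR13,Boe22}.
Such searches would be complete if there were a \emph{cardinality bound}: a number $k$ such that variables with at most $k$ values generate $cl(\Hent)$ as a closed convex cone.
For $n\leq3$, binary variables suffice.

For $n\geq4$, the cone is not polyhedral \cite{Mat07}.
Takahashi recently proved that it is not semialgebraic, and Csirmaz \cite{Csi26} gave a simpler proof.
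Neither fact excludes a cardinality bound, because entropies on a fixed alphabet are already transcendental functions of the probabilities.
For a sufficiently large fixed $n$, validity of information inequalities is undecidable \cite{Und26}, but that construction does not reach $n=4$.
In \cite{CC26} there is numerical evidence that unbounded alphabets are needed in a related problem, where the distribution of two of the four variables is prescribed.

This work shows that there is no cardinality bound for any $n\geq4$.
Write $a,b,c,d$ for $\xi_1,\dots,\xi_4$, and put
\begin{align*}
\square&=-I(a;b)+I(a;b|c)+I(a;b|d)+I(c;d),\\
\Delta&=I(a;c|b)+I(b;c|a)+I(a;d|b)+I(b;d|a).
\end{align*}
The Ingleton expression $\square$ is nonnegative for ranks of subspaces \cite{Ing71}, but not for entropies.
In this notation the infinite sequence of \cite{XWS08} implies
\begin{equation}
\label{eq:xws}
(2^{s-1}-1)\,\square+I(a;b|c)+O\big((2+\sqrt2)^s\big)\,\Delta\geq0,
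\end{equation}
so the weight of $I(a;b|c)$ relative to $\square$ tends to zero exponentially.
Whether this term can be dropped altogether, that is, whether
\begin{equation}
\label{eq:main}
\square+\lambda\Delta\geq0
\end{equation}
is valid for some $\lambda$, was the question behind the approach to non-semialgebraicity in \cite{GMM17}.
The distributions in \cite{Csi26} show that it is valid for no $\lambda$.

We prove that (\ref{eq:main}) does hold, with $\lambda=O(s\log s)$, whenever one of the four variables takes at most $2^{2^s}$ values (Theorem~\ref{thm_ineq}).
We then show that auxiliary variables on a bounded probability space, linear codes and random binning cannot escape it (Theorem~\ref{thm_inner}).

A bound on an alphabet immediately turns (\ref{eq:xws}) into an inequality with an additive constant.
This says nothing about the cone, which contains the limit directions of distributions where $\square$ and $\Delta$ are both tiny.
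In such limits a term $p\log(1/p)$ may dominate a term $p$.
Our main step is to remove the additive constant (Theorem~\ref{thm_transfer}).
It shows that a tiny violation of (\ref{eq:main}) yields a large one after conditioning on a suitable event, and conditioning does not enlarge the alphabets.

\section{Approximate Conditional Independence and Its Properties}
\label{sec_ci}

This section collects elementary facts about the Hellinger distance.
All random variables take finitely many values, and entropies are in nats unless stated otherwise.
Juxtaposition denotes a tuple, and $x_+=\max(x,0)$.

For distributions $\mu,\nu$ on a finite set, let
\[\hd(\mu,\nu)^2=\sum(\sqrt\mu-\sqrt\nu)^2=2-2\sum\sqrt{\mu\nu}.\]Then $\hd$ is a metric, and $\hd(\mu,\nu)^2\leq D(\mu\|\nu)$.
It does not increase when we take marginals, and it is unchanged when both distributions are extended by the same kernel.
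For random variables with joint distribution $p$, put
\begin{align*}
\hd(X;Y|Z)&=\hd(p_{XYZ},\,p_{YZ}\,p_{X|Z}),\\
\imath(X;Y|Z)&=\ln\frac{p(X,Y,Z)\,p(Z)}{p(X,Z)\,p(Y,Z)}.
\end{align*}
Both are symmetric in $X$ and $Y$.
The information density $\imath(X;Y|Z)$ is a random variable with mean $I(X;Y|Z)$, and $\hd(X;Y|Z)^2\leq I(X;Y|Z)$.

\begin{lem}
\label{lem_hel}
The following hold.
\begin{enumerate}
\item If $X$ and $Y$ are independent given $Z$ under $\nu$, then $\hd(X;Y|Z)\leq4\,\hd(p_{XYZ},\nu)$.
\item $\hd(X;YW|Z)\leq\hd(X;Y|Z)+\hd(X;W|YZ)$, and each term on the right is at most twice the left side.
\item For $\imath=\imath(X;Y|Z)$, $\hd=\hd(X;Y|Z)$ and $u\geq1$,
\begin{gather*}
\PP(\imath\geq1)\leq7\hd^2,\qquad \PP(\imath\leq-u)\leq7e^{-u}\hd^2,\\
\E(\imath-1)_+\leq I(X;Y|Z).
\end{gather*}
\end{enumerate}
\end{lem}

\begin{proof}
1) Write $\nu=\nu_{YZ}\kappa$, where $\kappa$ is a kernel from $Z$ to $X$, and let $\epsilon=\hd(p_{XYZ},\nu)$.
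The triangle inequality gives $\hd(p_{XYZ},p_{YZ}\kappa)\leq2\epsilon$.
Taking marginals, we get $\hd(p_{YZ}p_{X|Z},p_{YZ}\kappa)=\hd(p_{XZ},p_Z\kappa)\leq2\epsilon$.

2) The three quantities are the sides of the triangle with vertices $p_{XYZW}$, $p_{YZW}p_{X|YZ}$ and $p_{YZW}p_{X|Z}$.
Moreover, $\hd(X;Y|Z)\leq\hd(X;YW|Z)$ by taking marginals.

3) We have $\E(1-e^{-\imath/2})^2\leq\hd^2$ and $(1-e^{-1/2})^{-2}<7$, which give the two tail bounds.
The last bound follows from $(\imath-1)_+\leq\imath-1+e^{-\imath}$ and $\E e^{-\imath}\leq1$.
\end{proof}

Once a number $\sigma\geq0$ is fixed, we write $\mu\approx\nu$ for $\hd(\mu,\nu)^2=O(\sigma)$, and $X\perp Y\,|\,Z$ for $\hd(X;Y|Z)^2=O(\sigma)$.
The implied constants are absolute.
Between tuples of variables, $\approx$ refers to their distributions.
By part 1), a statement $\perp$ passes from one tuple to another whenever the two are $\approx$.
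By part 2), we have the \emph{chain rule}
\[X\perp YW\,|\,Z\iff X\perp Y\,|\,Z\ \text{ and }\ X\perp W\,|\,YZ.\]
We use these rules only a fixed number of times.

\section{Theoretical Background}
\label{sec_back}

Here we derive a pointwise identity and recall two known results, with proofs.

In terms of the joint entropies $h_S$, the expression $L_\lambda=\square+\lambda\Delta$ is
\begin{align}
\label{eq:coef}
L_\lambda(h)={}&(1+4\lambda)h_{ab}-h_{cd}\nonumber\\
&+(1+\lambda)(h_{ac}+h_{bc}+h_{ad}+h_{bd})\nonumber\\
&-(1+2\lambda)(h_a+h_b+h_{abc}+h_{abd}).
\end{align}
The coefficients sum to zero.
Only the five \emph{positive pairs} $ab,ac,bc,ad,bd$ have positive coefficients.
Both $\square$ and $\Delta$ are invariant under $a\leftrightarrow b$ and under $c\leftrightarrow d$.
We write $\square_z$ and $\Delta_z$ for these expressions with every term conditioned on a further variable $z$.

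\subsection{A Pointwise Identity}
\label{subsec_id}

Let $z$ be independent of $cd$ given $ab$.
Define the random variables
\begin{align*}
\Phi&=\ln\frac{p(a)\,p(b)\,p(c|a)\,p(d|a)}{p(a,b)\,p(c,d)},\\
F&=\imath(a;b|z)-\imath(a;b|cz)-\imath(a;b|dz)-\imath(c;d|z).
\end{align*}
Then $\E F=-\square_z$ and
\begin{equation}
\label{eq:EPhi}
\E\Phi=-\square+I(a;c|b)+I(a;d|b).
\end{equation}
Expanding the logarithms and using $p(z|abcd)=p(z|ab)$, we find
\begin{align}
\label{eq:id}
F=\Phi&-\imath(a;c|bz)-\imath(a;d|bz)\nonumber\\
&-\imath(z;a|b)-\imath(z;b|a)\nonumber\\
&+\imath(z;c|a)+\imath(z;d|a)+\imath(z;ab|cd).
\end{align}
Also
\begin{equation}
\label{eq:mono}
I(a;c|bz)=H(c|bz)-H(c|ab)\leq I(a;c|b),
\end{equation}
and similarly for the other three terms of $\Delta$.
Hence $\Delta_z\leq\Delta$.

\subsection{An Exponential Sequence of Inequalities}
\label{subsec_exp}

The next lemma is a weak form of \cite[Theorem 10]{DFZ11}, which improves the growth rate in (\ref{eq:xws}).
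The proof is the argument for book inequalities \cite{Csi14}, whose basic step goes back to \cite{MMRV02}.

\begin{lem}
\label{lem_exp}
For every integer $s\geq1$,
\[(2^s-1)(\square+s\Delta)+I(a;b|c)\geq0.\]
\end{lem}

\begin{proof}
Taking means in (\ref{eq:id}) and using (\ref{eq:EPhi}) and (\ref{eq:mono}) gives
\[\square_z\leq\square+I(z;a|b)+I(z;b|a).\]
For a word $w$ in the letters $c,d$, let $z_w$ consist of one copy over $ab$ of each letter of $w$.
Given $ab$, these copies are independent of each other and of $cd$.
By (\ref{eq:mono}), $I(z_w;a|b)+I(z_w;b|a)\leq|w|\Delta$.

Put $\phi(w)=I(a;b|z_w)$.
Then $I(a;b|cz_w)=\phi(wc)$ and $I(a;b|dz_w)=\phi(wd)$.
Therefore, for $|w|\leq s$,
\[\phi(wc)+\phi(wd)-\phi(w)\leq\square_{z_w}\leq\square+s\Delta.\]
Sum over the $2^s-1$ words of length at most $s$ that begin with $c$.
The left side telescopes to at least $-\phi(c)$.
\end{proof}

\subsection{Distributions from Progression-Free Sets}
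\label{subsec_rs}

The following is Csirmaz's simplification \cite{Csi26} of Takahashi's construction.
It is based on Ruzsa--Szemer\'edi graphs.

\begin{pro}
\label{pro_rs}
There are $\gamma>0$ and $s_0$ such that for every integer $s\geq s_0$ there are variables $a,b,c,d$, each with at most $2^{2^s}$ values, satisfying
\[\square+\gamma\sqrt s\,\Delta\leq-2^{-s}H(abcd)<0.\]
\end{pro}

\begin{proof}
We use bits in this proof.
Let $m=2^{s-1}-1$.
By Behrend's theorem \cite{Beh46}, there is a set $V\subseteq\mathbb{Z}_m$ in which $v'+v''=2v$ has only trivial solutions, with $\rho=\log_2(m/|V|)\leq\beta\sqrt s$ for an absolute constant $\beta$.

Choose $j\in\mathbb{Z}_m$, $v\in V$ and $a\in\{0,1\}^{\mathbb{Z}_m}$ uniformly and independently.
Let $b$ be $a$ with bit $j$ flipped.
Let $c$ consist of $j-v$ and the bits of $a$ outside $j-v+V$.
Let $d$ consist of $j+v$ and the bits of $a$ outside $j+v-V$.
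These two sets of positions meet only in $j$.

Put $\ell=\log_2m$.
Then $H(a)=H(b)=m$, and each positive pair has entropy $m+\ell$.
The sets $abc$, $abd$ and $abcd$ have entropy $m+2\ell-\rho$, and $H(cd)$ is one bit less.
Hence
\begin{equation}
\label{eq:rs}
\square=-\ell+3\rho+1,\qquad\Delta=4\rho.
\end{equation}
With $\gamma=1/(16\beta)$ and $s$ large, $\square+\gamma\sqrt s\Delta\leq-s/2$, while $H(abcd)\leq2^{s+1}$.
\end{proof}

\section{Method for Removing an Additive Constant}
\label{sec_method}

This section proves the main technical result.

\begin{thm}
\label{thm_transfer}
There is an absolute constant $K$ with the following property.
Let $\Omega$ be a finite set of quadruples and let $\Lambda\geq2$.
If every distribution of $abcd$ on $\Omega$ satisfies
\begin{equation}
\label{eq:affine}
-\square\leq\Lambda(1+\Delta),
\end{equation}
then every distribution on $\Omega$ satisfies $-\square\leq(K\Lambda\ln\Lambda)\,\Delta$.
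\end{thm}

Fix a distribution $p$ on $\Omega$, and write $y=cd$.
Let $\kappa(a|y)$ be the kernel $p(a|y)$, defined arbitrarily where $p(y)=0$.
We compare the two distributions
\begin{align*}
T(a,b,y)&=p(a,b)\,p(y|a),\\
G(a,b,y)&=p(b)\,p(c|b)\,p(d|b)\,\kappa(a|y),
\end{align*}
and put
\[\eta=\hd(T,G)^2,\qquad\sigma=\eta+\Delta.\]
We first bound $-\square+\eta$ by a multiple of $\Delta$ plus the upper tail of $\Phi$.
We then bound that tail by $\sigma$ plus a multiple of $\Delta$, so that $\eta$ cancels.

\subsection{Exchange of Two Copies}
\label{subsec_swap}

Conditional inequalities are commonly proved by comparing two distributions such as $T$ and $G$ \cite{ZY97,KR13}.
For $\Delta>0$ this loses a logarithm at points where $p(c|b)$ is much smaller than $p(c|a)$.
We avoid these points by working with two copies at once.

\begin{lem}
\label{lem_swap}
For every $t\geq0$,
\[-\square+\eta\leq(58+16t)\Delta+\E(\Phi-t)_+.\]
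\end{lem}

\begin{proof}
The formula for $\Phi$ defines a finite function on the support of $T$.
On this support put $R=G/T$, and for $x\in\{c,d\}$ put $v_x=\sqrt{p(x|b)/p(x|a)}$.
Then $R=e^{\Phi}v_c^2v_d^2$ and $\E_T\,2(\sqrt R-1)=-\eta$.

Let $\theta_x$ be the mean over $ab$ of $\hd(p_{x|a},p_{x|b})^2$.
Then
\[\E_T\,2(1-v_x)=\theta_x,\qquad\E_T(1-v_x)^2\leq\theta_x.\]
The triangle inequality through $p_{x|ab}$ gives $\theta_c+\theta_d\leq2\Delta$.
Define
\[\Psi=2(\sqrt R-1)+\sum_{x\in\{c,d\}}\big[2(1-v_x)+4(1-v_x)^2\big].\]
Then $\Psi\geq-3$ everywhere, and $\E_T\Psi\leq-\eta+10\Delta$.
For $v\geq1/2$ we have
\[-2\ln v\leq2(1-v)/v\leq2(1-v)+4(1-v)^2.\]
Together with $\ln R\leq2(\sqrt R-1)$, this shows that $\Phi\leq\Psi$ wherever $v_c,v_d\geq1/2$.

Given $a$, draw $(b_1,y_1)$ and $(b_2,y_2)$ independently from $p(b,y|a)$.
Let $\Phi_{ij}$ be the value of $\Phi$ at $(a,b_i,y_j)$.
Since $\Phi$ is a function of $ab$ plus a function of $ay$,
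\[\Phi_{11}+\Phi_{22}=\Phi_{12}+\Phi_{21}.\]
Both crossed triples $(a,b_1,y_2)$ and $(a,b_2,y_1)$ have distribution $T$.
Let $\mathcal{H}$ be the event that $\min(v_c,v_d)<1/2$ at one of them.
By Markov's inequality, $\PP(\mathcal{H})\leq8(\theta_c+\theta_d)\leq16\Delta$.

The event $\mathcal{H}$ is symmetric in the two copies.
Using the crossed triples outside $\mathcal{H}$ and the original triples on $\mathcal{H}$, we obtain
\begin{align*}
\E\Phi&=\E[\Phi_{12}\mathbf{1}_{\mathcal{H}^c}]+\E[\Phi_{11}\mathbf{1}_{\mathcal{H}}]\\
&\leq\E_T\Psi+3\PP(\mathcal{H})+t\,\PP(\mathcal{H})+\E(\Phi-t)_+.
\end{align*}
The lemma follows because $-\square\leq\E\Phi$ by (\ref{eq:EPhi}).
\end{proof}

\subsection{Independences after Adding a Variable}
\label{subsec_indep}

From now on let $z=c'd'$ be drawn from $p(c'|ab)\,p(d'|ab)$, independently of $y$ given $ab$.
By (\ref{eq:mono}),
\begin{equation}
\label{eq:cost}
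I(z;a|b)+I(z;b|a)\leq\Delta,\qquad\Delta_z\leq\Delta.
\end{equation}
The symbols $\approx$ and $\perp$ refer to $\sigma=\eta+\Delta$.
In particular, the six mutual informations in (\ref{eq:cost}) give six statements $\perp$.

\begin{lem}
\label{lem_indep}
The two variables of each positive pair are $\perp$ given $z$.
Moreover,
\begin{gather*}
a\perp b\,|\,cz,\qquad a\perp b\,|\,dz,\qquad c\perp d\,|\,z,\\
z\perp c\,|\,a,\qquad z\perp d\,|\,a,\qquad z\perp ab\,|\,cd.
\end{gather*}
\end{lem}

\begin{proof}
\emph{Step 1.}
Draw $\hat a$ from $\kappa(\cdot|z)$, independently of everything else given $z$.
The divergence of $p(a,b)p(c|ab)p(d|ab)$ from $p(a,b)p(c|b)p(d|b)$ is at most $\Delta$.
Hence $(\hat a,b,z)\approx G\approx T$, and so $(\hat a,b)\approx(a,b)$.

By (\ref{eq:cost}) and the choice of $\hat a$, we have $a\perp z\hat a\,|\,b$ and $b\perp z\hat a\,|\,a$.
The first of these gives
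\[(a,b,\hat a)\approx p(b)\,p(a|b)\,p(\hat a|b),\]
where the last two factors are the same kernel.
Thus $(a,b,\hat a)\approx(\hat a,b,a)$, and $b\perp\hat a\,|\,a$ turns into $b\perp a\,|\,\hat a$.
Combined with $b\perp z\,|\,a\hat a$, this gives $b\perp az\,|\,\hat a$, hence $b\perp a\,|\,z\hat a$.
Since also $b\perp\hat a\,|\,z$, we conclude that $a\perp b\,|\,z$.

\emph{Step 2.}
From $a\perp b\,|\,z$ and $a\perp c\,|\,bz$ we get $a\perp bc\,|\,z$.
Hence $a\perp c\,|\,z$ and $a\perp b\,|\,cz$.
The same argument applies after exchanging $a$ with $b$, or $c$ with $d$.

\emph{Step 3.}
From $z\perp b\,|\,a$ and $z\perp y\,|\,ab$ we get $z\perp by\,|\,a$.
This includes $z\perp c\,|\,a$, $z\perp d\,|\,a$ and $z\perp b\,|\,ay$.

Let $(\tilde b,\tilde z)$ be a copy of $(b,z)$ over $a$, independent of $y$ given $a$.
Then $(a,y,z)\approx(a,y,\tilde z)$, because $z\perp y\,|\,a$.
The triple $(a,\tilde b,y)$ has distribution $T\approx G$, so
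\[a\perp\tilde b\,|\,y,\qquad c\perp d\,|\,\tilde b.\]
Also $\tilde z\perp a\,|\,\tilde b$ and $\tilde z\perp y\,|\,a\tilde b$, so
\begin{equation}
\label{eq:tilde}
\tilde z\perp ay\,|\,\tilde b.
\end{equation}
Now $a\perp\tilde b\,|\,y$ and $a\perp\tilde z\,|\,\tilde by$ give $a\perp\tilde z\,|\,y$, hence $z\perp a\,|\,y$.
With $z\perp b\,|\,ay$, we get $z\perp ab\,|\,y$.

\emph{Step 4.}
By Step 1, $\tilde b\perp a\,|\,\tilde z$.
Together with $\tilde b\perp c\,|\,a\tilde z$, this gives $c\perp\tilde b\,|\,\tilde z$.
By (\ref{eq:tilde}), $c\perp\tilde z\,|\,\tilde bd$.
Together with $c\perp d\,|\,\tilde b$, this gives $c\perp d\,|\,\tilde b\tilde z$.
Therefore $c\perp d\,|\,\tilde z$, and hence $c\perp d\,|\,z$.
\end{proof}

\subsection{Conditioning on a Rare Event}
\label{subsec_rare}

Let $J$ be the maximum of $\imath(z;a|b)$, $\imath(z;b|a)$ and the densities of the four terms of $\Delta_z$.
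By Lemma~\ref{lem_hel} and (\ref{eq:cost}),
\begin{equation}
\label{eq:J}
\E(J-1)_+\leq2\Delta.
\end{equation}

\begin{lem}
\label{lem_tail}
Under the hypothesis of Theorem~\ref{thm_transfer}, there is an absolute constant $K_1\geq11$ such that for all $u\geq1$,
\[\PP(\Phi>K_1\Lambda u)\leq K_1e^{-u}\sigma+\PP(J>u).\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem_hel}, there is an absolute $K_0\geq1$ such that the density of each statement in Lemma~\ref{lem_indep}, and of each term of $\Delta_z$, satisfies
\[\PP(\imath\geq1)\leq K_0\sigma,\qquad\PP(\imath\leq-u)\leq K_0e^{-u}\sigma.\]
Put $K_1=26+13K_0$ and $t=K_1\Lambda u$.

Consider the ten densities belonging to the six statements displayed in Lemma~\ref{lem_indep} and to the four terms of $\Delta_z$.
Let $\mathcal{B}$ be the event that $\Phi>t$, that $J\leq u$, and that all ten densities exceed $-u$.
With $\mu=\PP(\mathcal{B})$,
\[\PP(\Phi>t)\leq\mu+10K_0e^{-u}\sigma+\PP(J>u).\]
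It suffices to show that $\mu\leq e^{-u}\sigma$.
Suppose that this fails.

On $\mathcal{B}$, identity (\ref{eq:id}) gives $F\geq t-7u$.
We also have the identities
\begin{align*}
\imath(a;b|z)&=F+\imath(a;b|cz)+\imath(a;b|dz)+\imath(c;d|z),\\
\imath(a;c|z)&=F+\imath(a;c|bz)+\imath(a;b|dz)+\imath(c;d|z),
\end{align*}
and their images under $a\leftrightarrow b$ and $c\leftrightarrow d$.
Hence on $\mathcal{B}$ the density of each positive pair $S$ given $z$ is at least $t-10u\geq1$.
So $\mathcal{B}$ is contained in an event which is determined by $(S,z)$ and has probability at most $K_0\sigma$.

Let the subscript $\mathcal{B}$ indicate conditioning on $\mathcal{B}$.
For any set $S$ of the four variables, put
\[\delta_S=\E_{\mathcal{B}}\ln\frac{1}{\PP(\mathcal{B}\mid S,z)}\geq0.\]
The mean of $1/\PP(\mathcal{B}\mid S,z)$ under $\PP_{\mathcal{B}}$ equals $1/\mu$ times the total probability of those values of $(S,z)$ that occur on $\mathcal{B}$.
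For a positive pair $S$, Jensen's inequality therefore gives
\[\delta_S\leq\ln(K_0\sigma/\mu)\leq\delta,\qquad\text{where }\delta=u+\ln K_0.\]

By Bayes' rule, for every $S$,
\[H_{\mathcal{B}}(S,z)=\E_{\mathcal{B}}[-\ln p(S,z)]+\delta_S+\ln\mu.\]
Substitute this in (\ref{eq:coef}).
The terms $\ln\mu$ cancel.
The positive coefficients of $\square$ sum to $5$, those of $\Delta$ sum to $8$, and all of them belong to positive pairs.
Thus the distribution $\PP_{\mathcal{B}}$ satisfies
\[-\square_z\geq t-7u-5\delta,\qquad\Delta_z\leq4u+8\delta.\]

Given $\mathcal{B}$ and a value of $z$, the distribution of $abcd$ is still supported on $\Omega$.
Averaging (\ref{eq:affine}) over $z$ yields
\[t-7u-5\delta\leq\Lambda(1+4u+8\delta).\]
Hence $t\leq(25+13\ln K_0)\Lambda u$, contrary to the choice of $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_transfer}]
Let $u_0=\ln(K_1^2\Lambda)$ and $t_0=K_1\Lambda u_0$.
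By Lemma~\ref{lem_tail} and (\ref{eq:J}),
\begin{align*}
\E(\Phi-t_0)_+&=K_1\Lambda\int_{u_0}^\infty\PP(\Phi>K_1\Lambda u)\,du\\
&\leq\sigma+2K_1\Lambda\Delta.
\end{align*}
Insert this in Lemma~\ref{lem_swap}.
Since $\sigma=\eta+\Delta$, the term $\eta$ cancels, and
\[-\square\leq(59+16t_0+2K_1\Lambda)\Delta.\]
The coefficient is $O(\Lambda\ln\Lambda)$.
\end{proof}

\section{New 4-variable Inequalities and the Limits of Inner Bounds}
\label{sec_res}

We now apply the method, first to bounded alphabets and then to the inner bounds built from them.

\subsection{Inequalities for Bounded Alphabets}
\label{subsec_ineq}

\begin{thm}
\label{thm_ineq}
Let $s\geq2$ be an integer.
If at least one of $a,b,c,d$ takes at most $2^{2^s}$ values, then
\[\square+(Ks\ln s)\,\Delta\geq0,\]
where $K$ is the absolute constant of Theorem~\ref{thm_transfer}.
\end{thm}

\begin{proof}
By symmetry, assume that the bounded variable is $a$ or $d$.
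Let $\Omega$ be the support of $abcd$.
We verify (\ref{eq:affine}) with $\Lambda=s$ for every distribution on $\Omega$, and may assume $\square<0$.
The identity
\[\square=I(a;b|c)+I(a;d|b)+I(c;d)-I(a;d)\]
gives $I(a;b|c)\leq I(a;d)\leq2^s\ln2\leq2^s-1$.
By Lemma~\ref{lem_exp}, $-\square\leq s\Delta+1$.
Now Theorem~\ref{thm_transfer} applies.
\end{proof}

Together with Proposition~\ref{pro_rs}, this shows that the smallest counterexamples to (\ref{eq:main}) have doubly exponential size.

\begin{cor}
\label{cor_size}
As $\lambda\to\infty$, every counterexample to (\ref{eq:main}) has all four alphabets of size at least $2^{2^{\Omega(\lambda/\log\lambda)}}$.
Some counterexample has all four of size at most $2^{2^{O(\lambda^2)}}$.
In particular, there is no cardinality bound for $n=4$, even if it is imposed on only one of the variables.
\end{cor}

\subsection{Invariance under Random Binning}
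\label{subsec_bin}

Random binning produces points whose realizations need unbounded alphabets.
It was used in \cite{KR13} to violate conditional inequalities, and in \cite{MC16} to refute the four-atom conjecture.
So it might conceivably escape Theorem~\ref{thm_ineq}.
We show that it does not.

Let $h$ be a polymatroid on a finite set $E$, let $U\subseteq E$ and let $t\geq0$.
\emph{Binning} $U$ at rate $t$ adds an element $w$ with
\[h^+(Sw)=\min\{h(S)+t,\ h(S\cup U)\},\qquad S\subseteq E,\]
and leaves $h$ unchanged on $E$.
This is the principal extension of $h$, and it is again a polymatroid.
It describes a random hash of many independent samples of the variables in $U$.

\begin{defi}
\label{def_good}
Let $\lambda\geq0$.
A polymatroid is \emph{$\lambda$-good} if $L_\lambda\geq0$ whenever arbitrary subsets of its ground set are substituted for $a,b,c,d$.
\end{defi}

\begin{lem}
\label{lem_bin}
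Binning preserves $\lambda$-good polymatroids.
\end{lem}

\begin{proof}
Extend $h$ to $f$ by $f(Sw)=h(S)+t$.
Then $f$ is $\lambda$-good, since the added term is a multiple of a linear rank function.
For every $S\subseteq Ew$ we have
\[h^+(S)+t=f(S)+m_S,\qquad m_S=\min(t,\tau_S),\]
where $\tau_S=f(S\cup Uw)-f(S)$ is nonincreasing in $S$.

Fix subsets $a,b,c,d$ of $Ew$ and write $L=L_\lambda$.
Then $L(h^+)=L(f)+L(m)$.
For a set $Q$ of the four symbols, let $\tau^Q$ equal $\tau$ on those terms of (\ref{eq:coef}) that contain a symbol of $Q$, and zero on the others.
Adding $Uw$ to the arguments named in $Q$ shows that $L(f)+L(\tau^Q)\geq0$.
It therefore suffices to find $Q$ with $L(m)\geq L(\tau^Q)$.

\emph{Case 1: $\tau_{ab}\geq t$.}
Here $m_a=m_b=m_{ab}=t$, so
\[L(m)=-t+\Gamma_c(m)+\Gamma_d(m)-m_{cd},\]
where, for $x\in\{c,d\}$,
\[\Gamma_x(m)=(1+\lambda)(m_{ax}+m_{bx})-(1+2\lambda)m_{abx}.\]
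If $\max(\tau_{ax},\tau_{bx})\leq t$, then $\Gamma_x(m)=\Gamma_x(\tau)$, and we call $x$ \emph{low}.
Otherwise $\Gamma_x(m)\geq(1+\lambda)t-\lambda m_{abx}\geq t$.

If neither symbol is low, then $L(m)\geq t-m_{cd}\geq0=L(\tau^\emptyset)$.
If only $x$ is low, then $L(m)\geq\Gamma_x(\tau)-\tau_{cd}=L(\tau^{\{x\}})$.
If both are low, then $L(m)\geq L(\tau)$, because
\[(1+4\lambda)\tau_{ab}-(1+2\lambda)(\tau_a+\tau_b)\leq-\tau_{ab}\leq-t.\]

\emph{Case 2: $\tau_{ab}<t$.}
Here $m=\tau$ on $ab$, $abc$ and $abd$, so
\[L(m)=B+\Gamma_a(m)+\Gamma_b(m)-m_{cd},\]
where, for $x\in\{a,b\}$,
\begin{align*}
B&=(1+4\lambda)\tau_{ab}-(1+2\lambda)(\tau_{abc}+\tau_{abd})\geq-t,\\
\Gamma_x(m)&=(1+\lambda)(m_{xc}+m_{xd})-(1+2\lambda)m_x.
\end{align*}
Now call $x$ low if $\min(\tau_{xc},\tau_{xd})\leq t$.
For low $x$,
\[\Gamma_x(m)-\Gamma_x(\tau)\geq\lambda(\tau_x-t)_+\geq0,\]
and otherwise $\Gamma_x(m)=t$.

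If neither symbol is low, then $L(m)\geq B+t\geq0$.
If only $x$ is low, then $L(m)\geq B+\Gamma_x(\tau)=L(\tau^{\{x\}})$.
If both are low, then $L(m)\geq L(\tau)$.
\end{proof}

\subsection{Inner Bounds Obtained by Projection}
\label{subsec_inner}

\begin{defi}
\label{def_inner}
Consider the smallest family of polymatroids, on all finite ground sets, with the following properties.
It contains all linear rank functions, and the entropy function of every random vector, of any dimension, whose joint distribution has at most $k$ atoms.
It is closed under
\begin{enumerate}
\item nonnegative combinations and limits;
\item deleting, grouping and duplicating elements;
\item conditioning, $h\mapsto h(\,\cdot\cup Z)-h(Z)$;
\item binning.
\end{enumerate}
Let $\Hin(k)$ be the set of its members with ground set $N$.
\end{defi}

These operations preserve limits of entropy functions \cite{Mat07b,MC16}, so $\Hin(k)\subseteq cl(\Hent)$.
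The union over all $k$ is dense.
The number of auxiliary variables and the number of operations are both unrestricted.
In particular, the definition includes tightening and convolution with modular polymatroids, as used in \cite{MC16}.

\begin{thm}
\label{thm_inner}
For $n\geq4$ and every $k$,
\[\Hin(k)\neq cl(\Hent).\]
More precisely, let $s\geq2$ be an integer with $k\leq2^{2^s}$.
Then some $h\in cl(\Hent)$ with $h(N)=1$ has distance at least $2^{-O((s\ln s)^2)}$ from $\Hin(k)$ in the maximum norm.
\end{thm}

\begin{proof}
Put $\lambda=Ks\ln s$.
Linear rank functions are $\lambda$-good by Ingleton's inequality.
If a distribution has at most $k$ atoms, then every subvector takes at most $k$ values, so its entropy function is $\lambda$-good by Theorem~\ref{thm_ineq}.

Operations 1) and 2) clearly preserve this property.
Conditioning on $Z$ amounts to adding $Z$ to all four arguments, since the coefficients in (\ref{eq:coef}) sum to zero.
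Binning is covered by Lemma~\ref{lem_bin}.
Hence $L_\lambda\geq0$ on $\Hin(k)$.

Apply Proposition~\ref{pro_rs} with $s'=\max(s_0,\lceil(\lambda/\gamma)^2\rceil)$.
Pad the resulting quadruple with $n-4$ constant variables, and normalize its entropy function.
This gives $h\in cl(\Hent)$ with $h(N)=1$ and $L_\lambda(h)\leq-2^{-s'}$.
The absolute values of the coefficients in (\ref{eq:coef}) sum to $10+16\lambda$.
The distance is therefore at least $2^{-s'}/(10+16\lambda)$.
\end{proof}

Solving for $k$, an approximation of all normalized points within $\varepsilon$ requires
\[k\geq\exp\exp\big((\ln(1/\varepsilon))^{1/2-o(1)}\big)\qquad(\varepsilon\to0).\]
This exceeds every quasi-polynomial in $1/\varepsilon$.

\section{Discussion and Future Work}
\label{sec_dis}

By Lemma~\ref{lem_exp}, $\Delta=0$ implies $\square\geq0$.
By Proposition~\ref{pro_rs}, this implication is essentially conditional in the sense of \cite{KR13}: it does not come from a single unconditional inequality (\ref{eq:main}).
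Theorem~\ref{thm_ineq} shows that on each fixed alphabet it does come from one.
So no curve of distributions on a fixed alphabet can detect that it is essentially conditional, and growing alphabets such as those of \cite{Csi26} are unavoidable.

The best coefficient in Theorem~\ref{thm_ineq} is not determined here.
Its order lies between $\sqrt s$ and $s\ln s$.
The factor $\ln s$ comes from Theorem~\ref{thm_transfer} and may be removable.
A coefficient $o(s)$ would be a much stronger statement.
By (\ref{eq:rs}), it would force $\rho\to\infty$ for all progression-free sets, which is Roth's theorem.

Theorem~\ref{thm_inner} concerns only the operations of Definition~\ref{def_inner}.
A bounded number of copy steps applied to the initial distribution is covered, since it only increases $k$.
Unboundedly many copy steps, and copy steps performed after binning, are not covered.

Finally, we have given only a lower bound on the alphabet size needed for precision $\varepsilon$.
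A computable upper bound for $n=4$ would make the 4-variable region approximable to any prescribed precision.
So would a positive answer, for $n=4$, to the question in \cite{XWS08} whether the projected outer bounds converge to it.
We leave both problems open.

\end{document}
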